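# Sharp Step-Size Limits of Decentralized Stochastic Approximation with Independent Markov Chains: From $N/\tau$ to $(\log N)/\tau$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest constant step size for which decentralized stochastic approximation is guaranteed to be stable. There are $N$ agents sampling independent Markov chains with mixing time $\tau$, their operators are Lipschitz, and the average operator is 1-point strongly monotone. For a fixed condition number and a network with spectral gap $\gamma$, the threshold has order $\min\{\gamma,N/\tau\}$ when the dimension is at most a small multiple of $N$. Once the dimension reaches $9N$, it has order $\min\{\gamma,(\log N)/\tau\}$. In both regimes we also find the exact order in the condition number. The main ingredient is a family of operators whose iterates repeatedly memorize the agents' current samples and use them to diverge exponentially, with probability one. Such divergence occurs even when all agents share one globally strongly monotone mean operator.

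## 1 INTRODUCTION

Stochastic approximation (SA) [1] finds a root of an operator from noisy evaluations. In its decentralized form (DCSA), each of $N\ge2$ agents observes a Markov chain $\{X_i^k\}_k$ with stationary law $\pi_i$ and holds an operator $F_i:\mathcal X_i\times\mathbb R^d\to\mathbb R^d$. The agents seek the root $\theta^*$ of

$$\bar F(\theta)=\frac1N\sum_{i=1}^N\bar F_i(\theta),\qquad \bar F_i(\theta)=\mathbb E_{X\sim\pi_i}F_i(X,\theta).$$

With consensus weights $W$ and a step size $\epsilon$, they run

$$\theta_i^{k+1}=\sum_jW_{ij}\theta_j^k+\epsilon F_i(X_i^k,\theta_i^k).\tag{1}$$

Zeng, Doan and Romberg [2] analyzed (1) for nonlinear, unbounded, $L$-Lipschitz operators, assuming monotonicity only of the aggregate mean. In this generality a small step size is needed even to keep the iterates bounded. Their condition requires in particular $\epsilon=O(\gamma/(NL\tau))$, where $\gamma$ is the spectral gap and $\tau$ the mixing time. The step size sets the linear rate of convergence, so this condition limits the speed of the method.

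Our question is how far the condition can be relaxed in the favorable case of independent chains. Averaging $N$ independent streams divides the noise variance by $N$, which suggests that step sizes of order $N/(L\tau)$ should be safe. We show that this is true in low dimension and false in high dimension, where independence gains exactly a factor of order $\log N$.

### 1.1 Main Contribution

Our main contribution is an example satisfying all the assumptions of [2], with independent data and $d=9N$. On it, DCSA diverges almost surely at step sizes of order $(\log N)/(L\tau)$. The example works on every network with $W_{ii}\ge1/2$ that mixes quickly relative to the step size, so faster communication does not remove it.

We also prove that the example is optimal and that it needs high dimension. This gives the stability threshold up to absolute constants in both regimes.

### 1.2 Related Work

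Decentralized methods with Markovian data are studied in [2, 3, 4]. For independent chains and a central server, [5, 6] show that the leading variance term improves by a factor $N$. The analyses in [2, 5, 6], like the single-agent analysis in [7], compare the current iterate with the iterate one mixing time earlier. They therefore work in the regime $\epsilon L\tau=O(1)$. We know of no earlier result that gives stability beyond this regime under these assumptions, or that shows a logarithmic limit on the gain from independence.

Our example borrows two ideas from lower bounds in stochastic convex optimization. Feldman [8] placed exponentially many well-separated directions in a space whose dimension is linear in the sample size. Schliserman, Sherman and Koren [9], following [10], made gradient descent store the sample in its iterate and decode a bad direction from it. Those results give a generalization gap for a fixed sample and impose no uniform Lipschitz bound on the gradients. Here that bound determines the answer. Moreover, the data keep changing, so the memory must be rewritten indefinitely across a network.

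For stability, we adapt the leave-one-out argument of algorithmic stability [11, 12] to Markov chains. As in [2], a delayed Lyapunov inequality completes the argument. In low dimension we use a covering argument and the coupling method for concentration; see [13].

## 2 STABILITY ANALYSIS

### 2.1 Technical Assumptions and Notation

**Assumption 1.** The chains are mutually independent and have compact metric state spaces. For an integer $\tau\ge1$, their kernels satisfy $\sup_x d_{TV}(P_i^\tau(x,\cdot),\pi_i)\le1/4$.

By submultiplicativity of the total variation contraction coefficient, any two initial laws $\varpi,\varpi'$ then satisfy

$$d_{TV}(\varpi P_i^m,\varpi'P_i^m)\le2^{-\lfloor m/\tau\rfloor}\le2^{1-m/\tau}.\tag{2}$$

**Assumption 2.** Each $F_i$ is measurable, each $F_i(x,\cdot)$ is $L$-Lipschitz, and $\sigma=\sup_{i,x}\|F_i(x,\theta^*)\|/L$ is finite.

**Assumption 3.** For some $\mu>0$ and all $\theta$, we have $\langle\bar F(\theta),\theta-\theta^*\rangle\le-\mu\|\theta-\theta^*\|^2$.

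**Assumption 4.** The matrix $W$ is doubly stochastic, with second singular value at most $1-\gamma$, where $0<\gamma\le1/2$.

Apart from independence, these are quantitative versions of the assumptions of [2], whose monotonicity constant for the sum is $N\mu$. Put $\kappa=L/\mu$ and

$$V^k=\frac1N\sum_i\|\theta_i^k-\theta^*\|^2,\qquad G^k=\sqrt{V^k}+\sigma,\qquad\bar\theta^k=\frac1N\sum_i\theta_i^k.$$

Let $t_W$ be the least $t\ge1$ for which all entries of $W^t$ are at least $1/(2N)$. Assumption 4 gives $t_W\le\lceil\gamma^{-1}\log(2N)\rceil$.

The symbols $c,C,\kappa_0$ denote positive absolute constants, and $c,C$ may change between occurrences. The constants implied by $O(\cdot)$ and $\asymp$ are also absolute.

### 2.2 Main Results

Fix $N,d,\tau,L,\mu,\gamma$. Call a step size *safe* if $\sup_k\mathbb EV^k<\infty$ for every instance of Assumptions 1–4 and all deterministic initial iterates. Let $\epsilon^*$ be the infimum of the unsafe step sizes. Define

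$$\epsilon_1=\frac{\gamma}{\kappa L},\qquad\epsilon_2=\frac{N}{\kappa L\tau},\qquad\epsilon_3=\frac{\log(\kappa N)}{L\tau\log\kappa}.$$

**Theorem 1.** *Let $\kappa\ge\kappa_0$.*

1. *If $d\ge9N$, then $\epsilon^*\asymp\min\{\epsilon_1,\epsilon_2,\epsilon_3\}$, and no step size above $C\epsilon_3$ is safe.*
2. *We have $\epsilon^*\asymp\min\{\epsilon_1,\epsilon_2\}$ if*
$$\kappa^2(d\log\kappa+\log N)\le cN.\tag{3}$$

The term $\epsilon_3$ comes from the following almost sure divergence.

**Theorem 2.** *Let $\kappa\ge\kappa_0$ and $d\ge9N$, and let $W$ satisfy Assumption 4 with $W_{ii}\ge1/2$.*

1. *There are identically distributed chains and operators satisfying Assumptions 1–3, with $\sigma=0$ and $\bar F_1=\dots=\bar F_N$, and a common initial point, such that*
$$\liminf_{k\to\infty}\frac1k\log\|\theta_i^k-\theta^*\|>0\quad\text{almost surely, for all }i,$$
*whenever $C\epsilon_3\le\epsilon\le c/(\sqrt\kappa Lt_W)$.*
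2. *There is also such an instance with $-\bar F$ globally $\mu$-strongly monotone, which diverges in the same sense whenever $C(\log N)/(L\tau)\le\epsilon\le c/(Lt_W)$.*

*The operators do not depend on $W$, $\tau$ or $\epsilon$.*

The matching guarantee is as follows.

**Theorem 3.** *Let Assumptions 1–4 hold with $\kappa\ge2$.*

1. *In any dimension, if $\epsilon\le c\min\{\epsilon_1,\epsilon_2,\epsilon_3\}$, then*
$$\mathbb EV^k\le2\kappa N(G^0)^2\exp\Big(-k\min\Big\{\epsilon\mu,\frac{c}{\tau\log\kappa}\Big\}\Big)+\sigma^2.$$
2. *If (3) holds and $\epsilon\le c\min\{\epsilon_1,\epsilon_2\}$, then $\sup_k\mathbb EV^k<\infty$. If also $\sigma=0$, then $\mathbb EV^k\to0$ geometrically.*

Theorem 1 also limits the convergence rate. For $F_i=-\mu\theta$ and a common initial point, the error contracts by $1-\epsilon\mu$ per step. Thus, for fixed $\kappa$ and $d\ge9N$, every safe step size needs $\Omega(\tau/\log N)$ iterations to halve the error on this instance. In low dimension a safe step size does so in $O(\tau/N+1/\gamma)$ iterations.

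### 2.3 Main Technical Challenges

**The source of the logarithm.** An agent's noise biases the iteration when the iterate is correlated with that agent's current sample. One agent has influence of order $1/N$ on the average. Lipschitz dynamics amplify it by at most $e^{\epsilon Lm}$ in $m$ steps. Learning the samples therefore takes about $(\log N)/(\epsilon L)$ steps, whereas they stay relevant for about $\tau\log\kappa$ steps. Equating these times gives the scale $\epsilon_3$.

**Reading the memory.** Storing signs $y\in\{\pm1\}^N$ as $y/\sqrt N$ is not enough, because recovering one sign then needs a Lipschitz constant of $\sqrt N$. We convert the stored signs to a well-separated codeword while the signal is tiny, and amplify it afterwards.

**Synchronization.** The noise changes the agents' iterates by different factors. We divide each iterate by a scale coordinate, which leaves a consensus recursion with stochastic matrices. Convexity then controls all agents at once.

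## 3 EXAMPLES OF DIVERGENCE

A *refresh chain* with law $\pi$ starts from $\pi$. At each step it keeps its value with probability $e^{-2/\tau}$ and otherwise draws an independent value from $\pi$. Since $e^{-2}<1/4$, independent refresh chains satisfy Assumption 1.

### 3.1 Two Scalar Examples

Two elementary instances, with $L=1$ and $\mu\le1/2$, account for $\epsilon_1$ and $\epsilon_2$. They extend to any dimension coordinatewise.

- **Example A.** Let $F_i(\theta)=(-\mu+\varsigma_i/2)\theta$, where $\varsigma_i\in\{0,\pm1\}$, $\sum_i\varsigma_i=0$, and at most one $\varsigma_i$ is zero.
- **Example B.** Let $F_i(x,\theta)=(-\mu+x/2)\theta$, with refresh chains uniform on $\{\pm1\}$.

### 3.2 Operators That Memorize Their Data

The data are refresh chains whose law is uniform on $[-1,-\frac12]\cup[\frac12,1]$. Fix $0<\lambda\le\lambda_0$, where $\lambda_0$ is a sufficiently small absolute constant, and a speed $s\in\{1,\lambda^2\}$. Put

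$$\omega=\frac1{300\log(N/\lambda)},\qquad\Delta=e^{-1/(100\omega)}=(\lambda/N)^3,\qquad\nu=2C_1\lambda^2,$$

where $C_1$ is the absolute constant of Lemma 5 below.

**The code.** Let $D=d-N-3\ge6N$. Choose unit vectors $\Phi(y)\in\mathbb R^D$, for $y\in\{\pm1\}^N$, with pairwise inner products at most $1/2$. They can be chosen greedily: each choice excludes a cap of normalized measure at most $e^{-D/8}<2^{-N}$ [14, Lemma 2.2].

Write $[t]=\min\{1,\max\{0,t\}\}$ and let $\operatorname{sign}0=1$. The encoder and decoders are

$$\Psi(u)=\big[\min_l|u(l)|\big]\,\Phi(\operatorname{sign}u),\qquad g_i(v)=\sum_yy_i\big[40\big(\langle v,\Phi(y)\rangle-0.9\|v\|\big)\big].$$

**The state.** For $\theta\in\mathbb R^d$ with first coordinate $r>0$, write

$$\theta=r(1,\lambda z),\qquad z=(p,u,v)\in\mathbb C\times\mathbb R^N\times\mathbb R^D.$$

Here $p$ is a clock, $u$ stores samples, and $v$ stores a codeword. Define gates $\chi_a(p)=[2-10|p-e^{\mathrm ia}|]$ for $a=1,\dots,5$. With $e_i$ the $i$th basis vector of $\mathbb R^N$, let

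$$f_i(x,z)=\begin{pmatrix}\omega(\mathrm i+1-|p|)\,p\\ -\chi_1(p)\,u+\omega\chi_2(p)\,x\,e_i\\ \chi_3(p)(\Psi(u)-v)+\chi_4(p)(1-\|v\|)\,v\end{pmatrix}.$$

**The operators.** Set $F_i(x,\theta)=-\nu\theta$ for $r\le0$. For $r>0$, set

$$F_i(x,\theta)=-\nu\theta+\lambda r\big[4-\|z\|\big]\Big(x\,\chi_5(p)g_i(v)\,(1,\lambda z)+s\,(0,f_i(x,z))\Big).\tag{4}$$

All agents start at $r=1$, $p=1$, $u=0$, $v=0$. As the clock turns, the five gates erase $u$, read the samples, encode them, amplify the codeword, and use it to increase $r$.

Let $h=s\epsilon$. While $r_i^k>0$ and $\|z_i^k\|\le3$, substituting (4) into (1) gives

$$r^{k+1}=A_kr^k,\qquad z_i^{k+1}=\sum_jQ_k(i,j)z_j^k+\eta_i^kf_i(X_i^k,z_i^k),\tag{5}$$

where

$$b_i^k=-\nu+\lambda X_i^k\chi_5(p_i^k)g_i(v_i^k),\qquad A_k=W+\epsilon\operatorname{diag}(b^k),$$

$$Q_k(i,j)=\frac{A_k(i,j)r_j^k}{r_i^{k+1}},\qquad\eta_i^k=\frac{h\,r_i^k}{r_i^{k+1}}.$$

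## 4 Proof of Main Theorems

### 4.1 Preliminaries

The lemmas stated here are proved in the appendix. We take $\theta^*=0$. Except when treating (4), we rescale so that $L=1$ and $\mu=1/\kappa$. Define

$$\xi_i(x,\theta)=\langle\theta,F_i(x,\theta)-\bar F_i(\theta)\rangle,\qquad Z^k=\frac1N\sum_i\xi_i(X_i^k,\bar\theta^k).$$

The function $\xi_i(\cdot,\theta)$ has mean zero under $\pi_i$. Assumption 2 gives

$$\begin{aligned}|\xi_i(x,\theta)|&\le2(\|\theta\|+\sigma)^2,\\ |\xi_i(x,\theta)-\xi_i(x,\theta')|&\le4(\max\{\|\theta\|,\|\theta'\|\}+\sigma)\|\theta-\theta'\|.\end{aligned}\tag{6}$$

**Lemma 1.** *If $\epsilon\le\gamma/4$, then $G^{k+1}\le(1+\epsilon)G^k$ and*
$$V^{k+1}\le(1-2\epsilon\mu)V^k+2\epsilon Z^k+9\epsilon^2(G^k)^2/\gamma.$$

**Lemma 2.** *For $1\le M\le k$, we have $\mathbb EZ^k\le\Gamma\max_{k-M\le t\le k}\mathbb E(G^t)^2$, where*
$$\Gamma=\frac{16\epsilon}N\sum_{m=1}^Me^{2\epsilon m}2^{-m/\tau}+8\cdot2^{-M/\tau}\Big(1+\frac{e^{\epsilon M}}N\Big)^2.$$

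**Lemma 3.** *Let the chains start at fixed states, let $\mathcal N\subset\mathbb R^d$ be finite and nonempty, and let $\rho>0$ satisfy $\rho\ge\sigma$. Put*
$$J^k=\max_{\theta\in\mathcal N}\frac{|\sum_i\xi_i(X_i^k,\theta)|}{N(\|\theta\|+\rho)^2}.$$
*For integers $0\le l<B$ and real $t\ge0$,*
$$\log\mathbb E\exp\Big(t\sum_{k=l}^{B-1}J^k\Big)\le t(B-l)\Big(\frac{16\tau}B+\sqrt{\frac{8\log(2|\mathcal N|)}N}+\frac{144t\tau}N\Big).$$

The remaining lemmas concern divergence. They assume $W_{ii}\ge1/2$. For a positive vector $r$, let $\ell(r)=\frac1N\sum_i\log r_i$.

**Lemma 4.** *If $r>0$ and all $|\beta_i|\le1/4$, then*
$$\ell\big((W+\operatorname{diag}\beta)r\big)\ge\ell(r)+\frac1N\sum_i(\beta_i-2\beta_i^2).$$

**Lemma 5.** *For suitable absolute constants $C_1,L_0$, the operators (4) satisfy Assumptions 2 and 3 with $L=L_0$, $\mu=C_1\lambda^2$ and $\sigma=0$. Their means coincide. If $s=\lambda^2$, then $-\bar F$ is globally $\mu$-strongly monotone.*

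Let $\mathcal F_k$ be generated by the data and the refresh decisions through time $k$.

**Lemma 6.** *Suppose $\delta:=\epsilon t_W\le\lambda$. Then (5) holds for all $k$, with $|p_i^k|\le2$, $\|u_i^k\|\le2$ and $\|v_i^k\|\le1$. Moreover:*

*a) The ratios $r_i^k/r_j^k$ and $r_i^{k+1}/r_i^k$ are $1+O(\delta)$, and $h/2\le\eta_i^k\le2h$. Each $Q_k$ is stochastic with diagonal entries at least $1/3$. For $t\ge t_W$, all entries of $Q_{k+t-1}\cdots Q_k$ are at least $1/(3N)$.*

*b) Put $T=7/(h\omega)$. There are stopping times $0=k_0<k_1<\cdots$ with $6/(h\omega)\le k_{n+1}-k_n\le T$ and the following property. For $k_n\le k<k_{n+1}$ and $t_k=h\omega(k-k_n)$,*
$$\chi_a(p_i^k)=\chi_a(e^{\mathrm it_k})+O(\delta),\qquad\chi_a(p_i^k)=\begin{cases}1,&|t_k-a|\le1/20,\\0,&|t_k-a|\ge1/4.\end{cases}$$

We call $[k_n,k_{n+1})$ a *cycle*. Its *stage $a$* consists of the steps with $a-\frac12\le t_k<a+\frac12$. The *plateau* of that stage consists of those with $|t_k-a|\le1/20$. Each plateau has at least $1/(11h\omega)$ steps. Each stage ends with at least $1/(5h\omega)$ steps during which every gate is zero.

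**Lemma 7.** *Suppose also that $e^{-2T/\tau}\ge\sqrt\lambda$. For each cycle $n$ there are a random $y\in\{\pm1\}^N$ and an event $E$ with $\mathbb P(E^c\mid\mathcal F_{k_n})\le\lambda$ such that, for all $i$ and all $k$ in stage 5,*
$$g_i(v_i^k)=y_i\ \text{ on }E,\qquad\mathbb E(X_i^ky_i\mid\mathcal F_{k_n})\ge\sqrt\lambda/2.$$

### 4.2 Proof of Theorem 2

Consider (4). The hypotheses of Lemmas 6 and 7 amount to

$$\frac{8400\log(N/\lambda)}{s\tau\log(1/\lambda)}\le\epsilon\le\frac\lambda{t_W}.\tag{7}$$

Let $I_n=\ell(r^{k_{n+1}})-\ell(r^{k_n})$. Since $\nu=O(\lambda^2)$ and $b_i^k=O(\lambda)$, Lemma 4 gives

$$I_n\ge\frac{\epsilon\lambda}N\sum_i\sum_{k\in\text{stage }5}X_i^k\chi_5(p_i^k)g_i(v_i^k)-C\epsilon\lambda^2T.$$

Replace $\chi_5(p_i^k)$ by $\chi_5(e^{\mathrm it_k})$, which depends only on $k-k_n$, and replace $g_i(v_i^k)$ by $y_i$. By Lemmas 6 and 7, this changes the conditional mean of each summand by $O(\lambda)$. The plateau has at least $T/77$ steps, so for small $\lambda_0$,

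$$\mathbb E(I_n\mid\mathcal F_{k_n})\ge\epsilon T\Big(\frac{\lambda^{3/2}}{154}-C\lambda^2\Big)\ge c\epsilon T\lambda^{3/2}.$$

By Lemma 6, the variation of $\ell(r^k)$ within a cycle is bounded by a deterministic constant. The strong law for bounded martingale differences, together with $k_n\le nT$, gives

$$\liminf_k\ell(r^k)/k\ge c\epsilon\lambda^{3/2}\quad\text{almost surely}.$$

Since $\|\theta_i^k\|\ge r_i^k\ge\frac12e^{\ell(r^k)}$, every agent diverges exponentially.

It remains to choose the parameters. Take $\kappa_0\ge L_0/(C_1\lambda_0^2)$ sufficiently large. For part 1, let $s=1$ and $\lambda^2=L_0/(C_1\kappa)$, so that $\log(1/\lambda)\asymp\log\kappa$. For part 2, let $\lambda=\lambda_0$ and $s=\lambda_0^2$.

Multiply the operators by $L/L_0$. By Lemma 5 they then have the required constants. Condition (7), now applied to $\epsilon L/L_0$, holds throughout the stated ranges. ∎

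### 4.3 Proof of Theorem 3

**Arbitrary dimension.** Take $M=\tau\lceil2\log_2(2^{10}\kappa)\rceil\le C\tau\log\kappa$. Then $\epsilon M\le Cc\log(\kappa N)$. We claim that $\Gamma\le\mu/16$ for small $c$.

If $N\le\kappa^4$, then $\epsilon\tau\le5c$, so $e^{2\epsilon m}\le2^{m/(2\tau)}$. Hence

$$\Gamma\le C\epsilon\tau/N+32\cdot2^{-M/(2\tau)}\le Cc\mu+\mu/32.$$

If $N>\kappa^4$, then $\epsilon M\le Cc\log N$ and $e^{2\epsilon M}\le N^{1/4}$. Hence

$$\Gamma\le16\epsilon MN^{-3/4}+32\cdot2^{-M/\tau}\le Cc\mu+\mu/32.$$

This proves the claim. We may also assume $9\epsilon/\gamma\le\mu/8$. Put $m_k=\mathbb EV^k$. Lemmas 1 and 2, with $(G^k)^2\le2(V^k+\sigma^2)$, give

$$m_{k+1}\le(1-2\epsilon\mu)m_k+\frac{\epsilon\mu}2\Big(\max_{k-M\le t\le k}m_t+\sigma^2\Big),\qquad k\ge M.\tag{8}$$

Let $\beta=\min\{\epsilon\mu,(\log2)/M\}$ and $K=2\kappa N(G^0)^2$. We show that $m_k\le Ke^{-\beta k}+\sigma^2$. For $k\le M$, this follows from $m_k\le e^{2\epsilon M}(G^0)^2\le K/2$. If it holds through time $k\ge M$, then (8) and $e^{\beta M}\le2$ give

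$$m_{k+1}\le(1-\epsilon\mu)Ke^{-\beta k}+\sigma^2\le Ke^{-\beta(k+1)}+\sigma^2.$$

**Low dimension.** Let $B=\tau\lceil10^4\kappa\rceil$, so that $\epsilon B\le N$ for small $c$. First consider $B$ steps from fixed iterates and fixed chain states. Put $\rho^2=V^0+\sigma^2$. If $\rho=0$ the iterates stay at zero, so assume $\rho>0$. By Lemma 1, $\|\bar\theta^k\|\le2e^N\rho$ for $k\le B$.

Let $\zeta=\mu/128$. For $0\le j\le2N+2$, take a $\zeta2^{j-1}\rho$-net of the ball of radius $2^j\rho$ with at most $(1+4/\zeta)^d$ points. Their union $\mathcal N$ satisfies

$$\log(2|\mathcal N|)\le C(d\log\kappa+\log N).$$

Each $\bar\theta^k$ is within $\zeta(\|\bar\theta^k\|+\rho)$ of $\mathcal N$. Put $Y^k=V^k+\rho^2$. By (6),

$$Z^k\le(4J^k+8\zeta)(\|\bar\theta^k\|+\rho)^2\le(8J^k+16\zeta)Y^k.$$

For small $c$, Lemma 1 therefore yields

$$Y^{k+1}\le\big(1-\tfrac32\epsilon\mu+16\epsilon J^k\big)Y^k+2\epsilon\mu\rho^2.\tag{9}$$

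Apply Lemma 3 with $t=16\epsilon$. By (3), the choice of $B$, and $\epsilon\le c\epsilon_2$, its right side is at most $\epsilon\mu(B-l)/10$. Consequently

$$\mathbb E\prod_{k=l}^{B-1}\big(1-\tfrac32\epsilon\mu+16\epsilon J^k\big)\le e^{-1.4\epsilon\mu(B-l)}\le\big(1-\tfrac43\epsilon\mu\big)^{B-l}.$$

Let $\vartheta=(1-\frac43\epsilon\mu)^B<1$. Unrolling (9) gives $\mathbb EY^B\le\vartheta Y^0+\frac32(1-\vartheta)\rho^2$, that is,

$$\mathbb EV^B\le\frac{1+\vartheta}2V^0+\frac{1-\vartheta}2\sigma^2.$$

By the Markov property, this bound applies conditionally to each successive block. Within a block, $G^k$ grows by at most $e^{\epsilon B}$. Both claims follow. ∎

### 4.4 Proof of Theorem 1

Theorem 3 gives the lower bounds on $\epsilon^*$. For the upper bounds, take $L=1$ and $W=(1-\gamma)I+\gamma\mathbf1\mathbf1^\top/N$. This matrix has $W_{ii}\ge1/2$ and $t_W\le2/\gamma$.

**The term $\epsilon_1$.** In Example A the iteration matrix $A$ is symmetric. Let $a=\|\varsigma\|^2/N\in[2/3,1]$, $t=13\mu/2\le1$ and $x=\mathbf1+t\varsigma$. Then

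$$\frac1Nx^\top(A-I)x=\epsilon\big(at-\mu(1+at^2)\big)-\gamma at^2.$$

At $\epsilon=13\epsilon_1=2\gamma t$, this is at least $\epsilon\mu(13/6-2)>0$. The expression is affine in $\epsilon$ and negative at zero, so it stays positive for larger $\epsilon$. Thus $A$ has an eigenvalue above one, and every $\epsilon\ge13\epsilon_1$ is unsafe.

**The term $\epsilon_2$.** We show that $\epsilon=700\epsilon_2$ is unsafe. We may assume $\epsilon\le13\epsilon_1\le7\mu$. Start Example B at $\theta_i^0=1$ and put $\beta=\epsilon/N$, so that $\beta\tau=700/\kappa\le1$. Lemma 4, the AM–GM inequality and independence give

$$\mathbb EV^k\ge e^{-30\epsilon\mu k}\Big(\mathbb E\,e^{\beta\sum_{t<k}X_1^t}\Big)^N.$$

The chain flips with probability $q\le\min\{1/2,1/\tau\}$. The inner expectation has exponential growth rate $\log\Lambda$, where $\Lambda$ is the Perron root of $P_1\operatorname{diag}(e^\beta,e^{-\beta})$:

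$$\Lambda=(1-q)\cosh\beta+\sqrt{(1-q)^2\sinh^2\beta+q^2}\ \ge\ 1+\frac{\beta^2/4}{\beta/2+2q}\ \ge\ 1+\frac{\beta^2\tau}{10}.$$

Hence $N\log\Lambda\ge N\beta^2\tau/20=35\epsilon\mu$, and $\mathbb EV^k\to\infty$.

**The term $\epsilon_3$.** Let $d\ge9N$ and $C\epsilon_3\le\epsilon\le13\epsilon_1$. Then $\epsilon t_W\le26/\kappa\le c/\sqrt\kappa$ for large $\kappa_0$. Theorem 2 and Fatou's lemma show that $\epsilon$ is unsafe. Step sizes above $13\epsilon_1$ were covered by Example A. ∎

## 5 CONCLUSION

Under Lipschitz continuity and aggregate monotonicity, independent data relax the mixing-time restriction on DCSA by a factor of order $N$ in low dimension and of order $\log N$ in high dimension. Neither factor can be improved.

These are worst-case scaling results, and we have not optimized the absolute constants or the error floor in Theorem 3. For fixed $\kappa$ the change occurs at $d=\Theta(N)$, but the threshold between (3) and $d=9N$ remains undetermined. It is also open whether the logarithmic limit holds when every $F_i(x,\cdot)$ is a gradient.

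## References

[1] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.*, 1951.

[2] S. Zeng, T. T. Doan, and J. Romberg, "Finite-time convergence rates of decentralized stochastic approximation with applications in multi-agent and multi-task learning," arXiv:2010.15088.

[3] T. Sun and D. Li, "Decentralized Markov chain gradient descent," arXiv:1909.10238.

[4] H.-T. Wai, "On the convergence of consensus algorithms with Markovian noise and gradient bias," arXiv:2008.07841.

[5] S. Khodadadian, P. Sharma, G. Joshi, and S. T. Maguluri, "Federated stochastic approximation under Markov noise and heterogeneity: Applications in reinforcement learning," arXiv:2206.10185.

[6] F. Zhu, R. W. Heath Jr., and A. Mitra, "Achieving tighter finite-time rates for heterogeneous federated stochastic approximation under Markovian sampling," arXiv:2504.11645.

[7] R. Srikant and L. Ying, "Finite-time error bounds for linear stochastic approximation and TD learning," *COLT*, 2019.

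[8] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," *NeurIPS*, 2016.

[9] M. Schliserman, U. Sherman, and T. Koren, "The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization," arXiv:2401.12058.

[10] I. Amir, T. Koren, and R. Livni, "SGD generalizes better than GD (and regularization doesn't help)," *COLT*, 2021.

[11] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, 2002.

[12] M. Hardt, B. Recht, and Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," arXiv:1509.01240.

[13] D. Paulin, "Concentration inequalities for Markov chains by Marton couplings and spectral methods," *Electron. J. Probab.*, 2015.

[14] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, 1997.

## A Proof of Technical Lemmas

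### A.1 Proof of Lemma 1

Stack the iterates and operator values as $\Theta$ and $\mathbf F$, and use the Frobenius inner product divided by $N$. Then $\|\mathbf F\|\le G^k$ and $\|W\Theta\|\le\|\Theta\|$, which proves the first claim.

Write $V^k=R+S$ with $R=\|\bar\theta^k\|^2$. Splitting $W\Theta$ into its average and disagreement parts gives $\|W\Theta\|^2\le R+(1-\gamma)S$ and

$$\langle W\Theta,\mathbf F\rangle\le-\mu R+Z^k+\sqrt{RS}+\sqrt S\,G^k.$$

Therefore

$$V^{k+1}\le V^k-\gamma S-2\epsilon\mu R+2\epsilon Z^k+4\epsilon\sqrt S\,G^k+\epsilon^2(G^k)^2.$$

Now use $4\epsilon\sqrt S\,G^k\le\gamma S/2+8\epsilon^2(G^k)^2/\gamma$ and $\gamma/2\ge2\epsilon\mu$. ∎

### A.2 Proof of Lemma 2

Fix $i$. Let $w_m$ be the average iterate at time $k$ when $F_i$ is replaced by zero in steps $k-m,\dots,k-1$. In particular, $w_0=\bar\theta^k$.

The runs defining $w_{m-1}$ and $w_m$ use different maps only at step $k-m$. Since $W$ is column stochastic, each later map is $(1+\epsilon)$-Lipschitz in the norm $\sum_j\|\theta_j\|$. Hence

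$$\|w_{m-1}-w_m\|\le\frac\epsilon N(1+\epsilon)^{m-1}(\|\theta_i^{k-m}\|+\sigma).\tag{10}$$

The growth bound of Lemma 1 also holds for these runs, so

$$\max\{\|w_{m-1}\|,\|w_m\|\}+\sigma\le e^{\epsilon m}G^{k-m}.$$

Condition on all other chains and on $X_i^0,\dots,X_i^{k-m}$. This fixes $w_{m-1}$ and $w_m$. By independence and (2), if $\varphi$ has $\pi_i$-mean zero, then $\varphi(X_i^k)$ has conditional mean at most $4\cdot2^{-m/\tau}\sup|\varphi|$. Thus (6) gives

$$\mathbb E\big(\xi_i(X_i^k,w_{m-1})-\xi_i(X_i^k,w_m)\big)\le\frac{16\epsilon}Ne^{2\epsilon m}2^{-m/\tau}\,\mathbb E\big(G^{k-m}(\|\theta_i^{k-m}\|+\sigma)\big).$$

Sum over $m\le M$ and average over $i$, using $\frac1N\sum_i(\|\theta_i^t\|+\sigma)\le G^t$. This gives the first term of $\Gamma$.

The remainder of the telescoping sum satisfies

$$\mathbb E\xi_i(X_i^k,w_M)\le8\cdot2^{-M/\tau}\,\mathbb E(\|w_M\|+\sigma)^2.$$

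By (10) and Minkowski's inequality, the root mean square of $\|w_M\|+\sigma$, over the data and a uniform $i$, is at most $(1+e^{\epsilon M}/N)\max_{k-M\le t\le k}(\mathbb E(G^t)^2)^{1/2}$. This gives the second term. ∎

### A.3 Proof of Lemma 3

For fixed $\theta$ and $k$, the variables $\xi_i(X_i^k,\theta)/(\|\theta\|+\rho)^2$ are independent and lie in the interval from $-2$ to $2$. By (2), their means have absolute value at most $8\cdot2^{-k/\tau}$. Hoeffding's lemma and the sub-Gaussian maximal inequality give

$$\mathbb EJ^k\le8\cdot2^{-k/\tau}+\sqrt{8\log(2|\mathcal N|)/N}.$$

The sequence $2^{-k/\tau}$ decreases and has sum at most $2\tau$, so its average over $l\le k<B$ is at most $2\tau/B$. This bounds the mean of $\Sigma=\sum_{k=l}^{B-1}J^k$ and gives the first two terms.

Changing one sample changes $\Sigma$ by at most $4/N$. Let $\tau'=\min\{\tau,B-l\}$. Split each agent's samples at times $l,\dots,B-1$ into consecutive groups of size $\tau'$, the last possibly shorter. Reveal the groups agent by agent, in time order. There are at most $2N(B-l)/\tau'$ groups.

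Given two values of the group being revealed, (2) lets us couple the two continuations of that chain so that they meet with probability at least $1/2$ every $\tau$ steps and then stay together. The expected number of differing samples is at most $\min\{3\tau,B-l\}\le3\tau'$. The increments of the Doob martingale are therefore bounded by $12\tau'/N$. The Azuma–Hoeffding bound gives

$$\log\mathbb Ee^{t(\Sigma-\mathbb E\Sigma)}\le144t^2\tau(B-l)/N.\qquad∎$$

### A.4 Proof of Lemma 4

Let $r'=(W+\operatorname{diag}\beta)r$. By concavity,

$$\log r_i'\ge\sum_jW_{ij}\log r_j+W_{ii}\log(1+\beta_i/W_{ii}).$$

Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, the last term is at least $\beta_i-2\beta_i^2$. Average over $i$ and use column stochasticity. ∎

### A.5 Proof of Lemma 5

The map $\Psi$ is 1-Lipschitz on each orthant and vanishes on their boundaries. It is therefore 1-Lipschitz everywhere.

The summands of $g_i$ are 76-Lipschitz, and at most one is nonzero at any point. Indeed, two nonzero summands would give $1.8<\|\Phi(y)+\Phi(y')\|\le\sqrt3$. Hence $|g_i|\le1$, the function $g_i$ is $O(1)$-Lipschitz, and

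$$g_i(v)=y_i\quad\text{if }\langle v,\Phi(y)\rangle\ge0.95\|v\|\text{ and }\|v\|\ge1/2.\tag{11}$$

The nonlinear term of (4) thus has the form $\lambda r\,\Upsilon(w/(\lambda r))$, where $\theta=(r,w)$ and $\Upsilon$ is $O(1)$-Lipschitz and supported in $\|z\|\le4$. Its derivatives in $w$ and $r$ are almost everywhere $D\Upsilon$ and $\lambda(\Upsilon-D\Upsilon\,z)$, both $O(1)$. It tends to zero uniformly as $r\downarrow0$. It is therefore $O(1)$-Lipschitz on $\mathbb R^d$, and so is $F_i(x,\cdot)$ once $\nu\le1$. Also $F_i(x,0)=0$.

The operators are affine in $x$, and the data have mean zero. Hence $\bar F_i(\theta)=-\nu\theta+sH(\theta)$, where

$$H(\theta)=\lambda r\big[4-\|z\|\big](0,f_i(0,z))\quad\text{for }r>0,$$

and $H=0$ otherwise. The map $H$ depends on neither $i$ nor $\nu$. For an absolute constant $C_1$, it is $C_1$-Lipschitz and, for $r>0$,

$$\langle H(\theta),\theta\rangle=\lambda^2r^2\big[4-\|z\|\big]\langle f_i(0,z),z\rangle\le C_1\lambda^2\|\theta\|^2.$$

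Both monotonicity claims follow from $\nu=2C_1\lambda^2$. ∎

### A.6 Proof of Lemma 6

We analyze the process defined by (5). The asserted bounds imply $\|z_i^k\|\le3$, so this process coincides with the DCSA iteration. Note that $h\le\epsilon\le\delta$ and $|b_i^k|\le1$.

**Scales.** Entrywise, $(1-2\epsilon)W\le A_k\le(1+2\epsilon)W$. Hence $r^k>0$, and each product of $t\le t_W$ consecutive matrices $A_k$ lies between $e^{-C\delta}W^t$ and $e^{C\delta}W^t$.

Put $d_k=\max_ir_i^k/\min_ir_i^k-1$. Multiplication by $W^{t_W}$ at least halves the oscillation of a vector and does not lower its minimum. Therefore

$$1+d_{k+t_W}\le e^{2C\delta}(1+d_k/2).$$

Since $d_k=O(\delta)$ for $k\le t_W$, we get $d_k=O(\delta)$ for all $k$. Consequently $r_i^{k+t}/r_j^k=1+O(\delta)$ for $0\le t\le t_W$. The matrices $Q_k$ are stochastic by definition, and

$$(Q_{k+t-1}\cdots Q_k)(i,j)=(A_{k+t-1}\cdots A_k)(i,j)\,\frac{r_j^k}{r_i^{k+t}}.$$

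Taking $t=1$ and $t=t_W$ gives the bounds in a). Left multiplication by a stochastic matrix preserves the lower bound $1/(3N)$, which covers $t>t_W$. In particular, $t_W$ averaging steps contract the diameter of any $N$ vectors by a factor $2/3$.

**Clock.** Suppress the index $k$. If all $|p_j|\le2$, then

$$|p_i^{k+1}|\le2(1-Q(i,i))+\big(Q(i,i)+\eta_i\omega(2-|p_i|)\big)|p_i|\le2,$$

because the second term increases with $|p_i|$ up to $|p_i|=2$. The forcing in $t_W$ steps is $O(h\omega t_W)$. By the contraction above, the diameter of $\{p_i^k\}_i$ is therefore always $O(h\omega t_W)$.

Let $\hat p=\sum_jr_jp_j/\sum_jr_j$. Column stochasticity of $W$ gives

$$\begin{aligned}\hat p^{k+1}-\hat p&=\frac{\sum_jr_j\big(\epsilon b_j(p_j-\hat p)+h\omega(\mathrm i+1-|p_j|)p_j\big)}{\sum_j(1+\epsilon b_j)r_j}\\&=h\omega\big((\mathrm i+1-|\hat p|)\hat p+O(\delta)\big).\end{aligned}$$

Thus $|\hat p^{k+1}|-1=(1-h\omega|\hat p|)(|\hat p|-1)+O(\delta h\omega)$. By induction, $|\hat p^k|=1+O(\delta)$. The lifted argument $\phi^k$ of $\hat p^k$ starts at zero and increases by $h\omega(1+O(\delta))$ per step.

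Let $k_n$ be the first time at which $\phi^k\ge2\pi n$. Then $k_{n+1}-k_n=(2\pi+O(\delta))/(h\omega)$, and $p_i^k=e^{\mathrm it_k}+O(\delta)$ throughout the cycle. The definition of the gates now gives b).

**Memory.** Since $\eta_i\le Q(i,i)$, stage 1 never increases $\max_i\|u_i\|$. Its plateau multiplies this maximum by at most

$$(1-h/2)^{1/(11h\omega)}\le\Delta.\tag{12}$$

Stage 2 adds at most $2h\omega(1/(2h\omega)+1)\le3/2$, and the other steps only average the $u_i$. Hence $\|u_i\|\le2$ always.

In stage 3, each new $v_i$ is a convex combination of the $v_j$ and $\Psi(u_i)$, and $\|\Psi\|\le1$. For stage 4, note that $t\mapsto(Q(i,i)+\eta_i\chi_4(1-t))t$ increases for $0\le t\le1$ and equals $Q(i,i)$ at $t=1$. Both stages therefore preserve $\|v_i\|\le1$, as does averaging. ∎

### A.7 Proof of Lemma 7

We condition on $\mathcal F_{k_n}$ throughout. Before stage 5 we have $b_i^k=-\nu$. Hence $r^k$, $p^k$, $Q_k$ and $\eta^k$ are deterministic during that part of the cycle.

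**Erasing and reading.** By (12), all $\|u_i\|\le2\Delta$ after stage 1. Let $k'$ be the first step of stage 3. Unrolling stage 2 shows that $\|u_1^{k'}-U\|\le2\Delta$, where

$$U(l)=\sum_{k\in\text{stage }2}a_{lk}X_l^k,\qquad a_{lk}=(Q_{k'-1}\cdots Q_{k+1})(1,l)\,\eta_l^k\,\omega\,\chi_2(p_l^k).$$

The weights are deterministic and nonnegative. The plateau alone gives

$$a_l:=\sum_ka_{lk}\ge\frac1{3N}\cdot\frac{h\omega}2\cdot\frac1{11h\omega}=\frac1{66N}.$$

The final averaging steps of stage 2 reduce the diameter of the $u_i$ to at most $4(2/3)^{\lfloor1/(5\delta\omega)\rfloor}\le\Delta$. Thus $\|u_i^k-U\|\le3\Delta$ for every agent throughout stage 3. Define

$$y=\operatorname{sign}U,\qquad E=\Big\{\min_l|U(l)|\ge200\Delta\Big\}.$$

**Probability of failure.** Let $R$ be the number of refreshes of chain $l$ in $(k_n,k_n+T]$. By the strong Markov property, $\mathbb ER\le2T/\tau\le1/\lambda$. Given the refresh times,

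$$U(l)/a_l=\beta_0X_l^{k_n}+\sum_{j=1}^R\beta_j\zeta_j.$$

This is a convex combination with fixed weights. The fresh values $\zeta_j$ are independent and have density at most one.

Let $t=13200N\Delta<1/8$. If $\beta_0\ge3/4$, then $|U(l)|/a_l\ge3/8-1/4>t$. Otherwise some $\beta_j$ with $j\ge1$ exceeds $1/(4R)$, and $|U(l)|/a_l\le t$ has probability at most $8tR$. A union bound gives, for small $\lambda_0$,

$$\mathbb P(E^c)\le8Nt/\lambda=O(\lambda^2)\le\lambda.$$

**Correlation.** Fix $k$ in stage 5 and again condition on the refresh times of chain $l$. If there is no refresh in $(k_n,k]$, then $X_l^ky_l=|X_l^{k_n}|\ge1/2$. This event has probability at least $e^{-2T/\tau}\ge\sqrt\lambda$.

Otherwise $X_l^k=\zeta_j$ for some $j$. With the other values fixed, $y_l$ is a nondecreasing function of the symmetric variable $\zeta_j$. The conditional mean of $X_l^ky_l$ is then nonnegative. Together, the two cases give $\mathbb E(X_l^ky_l)\ge\sqrt\lambda/2$.

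**Encoding.** On $E$, we have $\Psi(U)=m\Phi(y)$ with $200\Delta\le m\le1$. Throughout stage 3, $\|\Psi(u_i^k)-\Psi(U)\|\le3\Delta$. Each update is a convex combination, so the positive part of

$$\max_i\|v_i^k-\Psi(U)\|-3\Delta$$

never increases. It is initially at most $2$ and contracts by $1-h/2$ at each step of the plateau. By (12), stage 3 ends with

$$\|v_i-m\Phi(y)\|\le5\Delta\le m/40\quad\text{for all }i.$$

Since $39/41>0.95$, every $v_i$ then lies in the convex cone

$$\mathcal C=\{v:\langle v,\Phi(y)\rangle\ge0.95\|v\|\}.$$

Moreover, $\alpha_i:=\langle v_i,\Phi(y)\rangle\ge\Delta$.

**Amplifying.** In stage 4, each new $v_i$ is a nonnegative combination of the old ones, with total weight at least one. All $v_i$ therefore stay in $\mathcal C$, and $\alpha=\min_i\alpha_i$ never decreases.

Consider a plateau step with $\alpha\le1/2$. If $\alpha_i\le0.7$, then $1-\|v_i\|\ge1/4$, so the new $\alpha_i$ is at least $(1+h/8)\alpha$. If $\alpha_i>0.7$, then $Q(i,i)\ge1/3$ makes it at least $\alpha+0.2/3\ge(1+h/8)\alpha$. Since

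$$(1+h/8)^{1/(11h\omega)}\ge e^{1/(100\omega)}=1/\Delta,$$

stage 4 ends with $\alpha\ge1/2$.

Stage 5 only averages the $v_i$, so it preserves both $\mathcal C$ and this bound. By (11), $g_i(v_i^k)=y_i$ on $E$ throughout that stage. ∎
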